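# Partially Regularized Method of Multipliers and the Complexity of Approximate Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized decomposition method is proposed for convex programs in which $K$ blocks of bounded nonnegative variables interact through their sum. It is applied to traffic assignment with $K$ commodities, integer demands and positive free-flow times. For polynomial travel times of degree at most $d$ with nonnegative coefficients, it finds a flow in which every used route is within a factor $1+\epsilon$ of the quickest. This takes an expected $\tilde O(Kd/\sqrt\epsilon)$ linear single-commodity minimum cost flow computations. For arbitrary nondecreasing travel times, $\tilde O(K/\epsilon)$ computations suffice if travel times may be read at slightly perturbed flows. The size and numerical data of the network enter these counts only through logarithms. An accuracy-preserving reduction shows that a smaller exponent of $1/\epsilon$ at almost linear cost, even for two commodities, would improve on the conjugate gradient bound for sparse linear equations with bounded solutions.

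## 1. Introduction

Decomposition by commodity is a standard approach to traffic assignment, going back to the use of the Frank-Wolf method in [15]. Ibaraki and Fukushima [13] obtained such a decomposition from the partial proximal method of Ha [11] (see [16] for recent theory). They regularize the commodity flows, in which the objective lacks curvature, and leave the total flows alone. They prove convergence, but give no bound on the number of single-commodity subproblems. Later bounds for traffic equilibria depend polynomially on the network data [20], or exempt a fraction of the travellers [9]. Almost linear time algorithms are known for approximate concurrent and maximum multicommodity flows [3], which have no flow-dependent travel times.

Let $f_k:R^m\to R\cup\{+\infty\}$ be closed proper convex functions with domains in $R^m_+$. Let $c_j$ be nondecreasing functions, and put $g_j(t)=\int_0^tc_j$. We study the problem

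$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{k=1}^Kf_k(x_k)+\sum_{j=1}^mg_j(y_j)\\ \text{subject to}&y=x_1+\cdots+x_K.\end{array}\tag{1.1}$$

When $f_k$ is the indicator of the flows of commodity $k$ and $c_j$ is the travel time on arc $j$, its solutions are the Wardrop equilibria [1].

A small error in the objective says little about a commodity with small demand. We therefore ask for accuracy on every route. A flow is an *$\epsilon$-Wardrop equilibrium* if every path whose arcs all carry a common commodity takes at most $1+\epsilon$ times as long as the quickest path with the same ends.

Our aim is to determine how much work such equilibria require. Consider networks with $m$ arcs, integer demands and $c_j(0)\ge1$, and suppose that all data and reciprocal tolerances are polynomially bounded in $m$. We prove the following, counting real arithmetic operations.

1. For polynomial travel times of degree at most $d$ with nonnegative coefficients, and more generally under condition (2.1) below, an $\epsilon$-Wardrop equilibrium can be found in expected time $Kd\,m^{1+o(1)}/\sqrt\epsilon$.
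2. For arbitrary nondecreasing travel times, even discontinuous ones, an approximate equilibrium in the sense of Definition 1 can be found in expected time $Km^{1+o(1)}/\epsilon$.
3. If either exponent of $1/\epsilon$ could be lowered for $K=2$, then $n$ sparse linear equations with a bounded solution could be solved to average residual $t$ in time $n^{1+o(1)}t^{-a}$ with $a<1$. The conjugate gradient method gives $a=1$.

Section 2 recalls the partial proximal method and states our assumptions. Section 3 describes the algorithm. Section 4 proves the inequalities on which it rests, and Section 5 bounds the number of subproblems for (1.1). Sections 6 and 7 treat traffic assignment and linear equations. Section 8 discusses related work.

## 2. Preliminaries

For problem (1.1), algorithm PPMOM$_2$ of [13] repeatedly minimizes

$$f_k(\xi)+\langle p,\xi\rangle+\frac1{2\gamma}|\xi-\hat x_k|^2$$

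for trial multipliers $p$. More generally, we call the minimization of $f_k(\xi)+\sum_j\varphi_j(\xi_j)$, with univariate convex functions $\varphi_j$, a *block problem*. The quadratic term above weights all arcs and commodities alike, although their prices and flows may differ by orders of magnitude. We shall replace it by a term that follows these scales.

Put $X_k=\mathrm{dom}(f_k)$, $X=\prod_kX_k$, $f(x)=\sum_kf_k(x_k)$ and $y(x)=\sum_kx_k$. Sections 3 to 5 assume the following for some $U\ge2$.

**(A1)** Each $X_k\subset R^m_+$ is compact, $0\le f_k\le U$ on $X_k$, and $y_j(x)\le1/2$ for all $x\in X$ and all $j$. A point $x^{(0)}\in X$ is known.

**(A2)** Each $c_j:[0,\infty)\to R$ is nondecreasing, with $c_j(0)\ge1$ and $c_j(2)\le U$.

The numbers $1/2$ and $1$ fix the units of flow and time. We put $c_j(t)=c_j(0)$ for $t<0$. Strong convexity of $g_j$ is not assumed.

We say that $c_j$ has *steepness at most $d$*, where $d\ge1$, if

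$$c_j(t')-c_j(t)\le d\,\frac{c_j(N)}N\,(t'-t)\qquad\text{for all }0\le t<t'\le N.\tag{2.1}$$

This holds if $c_j$ is convex and $tc_j'(t)\le dc_j(t)$. In particular, it holds for polynomials of degree at most $d$ with nonnegative coefficients. Condition (2.1) implies that $c_j(t)/t^d$ is nonincreasing for $t>0$, and that $c_j$ is $dU$-Lipschitz on $(-\infty,2]$.

**Definition 1** Let $0<\epsilon,\delta\le1$. A point $x\in X$, with $y=y(x)$, is an *$(\epsilon,\delta)$-equilibrium* if there are vectors $p,\ell_1,\dots,\ell_K\in R^m$ such that, for all $j$ and $k$,

$$c_j(y_j-\epsilon y_j-\delta)\le p_j\le c_j(y_j+\epsilon y_j+\delta),\qquad|\ell_{kj}-p_j|\le\epsilon p_j,$$

and $x_k$ minimizes $f_k+\langle\ell_k,\cdot\rangle$.

Thus every block is exactly optimal for prices that are close to the true ones in every component. Some perturbation of $y_j$ is unavoidable for discontinuous $c_j$, because an $\epsilon$-Wardrop equilibrium need not exist then.

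## 3. Algorithm

Until Section 5.3, every $c_j$ has steepness at most $d$. Put

$$\tau=\frac{\min\{\delta,1/(dU)\}}{8K},\qquad\sigma=\frac1{\ln(1/\tau)}\le\frac12,\qquad\lambda=\log_2U.$$

Let $\alpha$ be the largest reciprocal of an integer with $\alpha\le\min\{\epsilon/8,\,10^{-5}\sigma/d\}$, and let $\Lambda=26\sqrt{d/(\sigma\alpha)}$. Then

$$\Lambda\ge88d,\qquad e\alpha\Lambda\le1/4.\tag{3.1}$$

The remaining parameters are

$$h=\frac1{12\Lambda},\quad\theta=\frac\sigma{80\lambda},\quad\zeta=\alpha^2\tau^2,\quad\nu=\frac{\zeta\theta h}{8K},\quad H=5(m+K)U.$$

For $x\in X$, write $v_{kj}=x_{kj}+\tau\in[\tau,1]$, and define

$$Y_j(x)=\sum_kv_{kj},\qquad S_j(x)=\sum_kv_{kj}^{1-\sigma},\qquad R_j(x)=\sum_kv_{kj}^{1+\sigma}.$$

The function $S_j$ is concave and $R_j$ is convex. Since $1/e\le v_{kj}^\sigma\le1$, we have $Y_j\le1$ and

$$\frac{Y_j}e\le R_j\le Y_j\le S_j\le eY_j,\qquad0\le\frac{\partial S_j}{\partial x_{kj}}\le e,\qquad0\le\frac{\partial R_j}{\partial x_{kj}}\le\frac32.\tag{3.2}$$

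Next we define a slowly varying substitute $w_j$ for $c_j$. Put $w_j(2^{-i})=c_j(2^{-i-1})$ for $i=0,1,\dots$. Let $\ln w_j$ be affine in $\ln t$ between these points, and constant for $t\ge1$. Then $w_j$ is nondecreasing, $w_j(t)/t^\lambda$ is nonincreasing, and

$$c_j(t/4)\le w_j(t)\le c_j(t),\qquad0<t\le1.\tag{3.3}$$

Let $\psi_j(t)=\int_0^tw_j$, and let $g_j^*$ be the conjugate of $g_j$.

For $z=(x,p)$ and $\bar z=(\bar x,\bar p)$ in $Z=X\times\prod_j[c_j(0),c_j(2)]$, define

$$r(z)=f(x)+\sum_j\bigl\{g_j^*(p_j)-\alpha p_jS_j(x)+\alpha\psi_j(R_j(x))\bigr\},$$

$$\omega(\bar z,z)=\langle\bar p,y(x)\rangle-\langle p,y(\bar x)\rangle,\qquad F(z;\bar z)=r(z)+\omega(\bar z,z).$$

The form $\omega$ is bilinear and skew-symmetric. If $\alpha$ were zero, the Kuhn-Tucker conditions for (1.1) would say that $z$ minimizes $F(\cdot;z)$.

As in [13], the variable $y$ is eliminated without regularization. The term $-\alpha p_jS_j$ gives $x_{kj}$ a curvature proportional to its price divided by its size. The term $\alpha\psi_j(R_j)$ adds curvature where the flow is much larger than the price suggests.

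For fixed $x$, the function $F(\cdot;\bar z)$ is minimized by

$$P_j(x;\bar z)=c_j\bigl(y_j(\bar x)+\alpha S_j(x)\bigr),\qquad j=1,\dots,m.\tag{3.4}$$

We measure errors by

$$G(z;\bar z)=F(z;\bar z)-\min_ZF(\cdot;\bar z),\qquad V(z)=G(z;z).$$

Since $0\le g_j^*(p_j)\le2U$ on $Z$, bounding each term of $F$ gives $0\le G\le H$.

**Procedure BLOCK$(\bar z)$**

Step 0: Set $x:=x^{(0)}$.

Step 1: Repeat the following $\lceil(3K/\theta)\ln(H/\nu)\rceil$ times. Put $p:=P(x;\bar z)$ and choose $k$ uniformly at random. Let $\varphi(\xi)$ be the value of $F(x,p;\bar z)$ with $x_k$ replaced by $\xi$. Replace $x_k$ by a point $\xi\in X_k$ such that

$$\varphi(\xi)-\varphi(x_k)\le\tfrac12\bigl\{\min_{X_k}\varphi-\varphi(x_k)\bigr\}+\nu.\tag{3.5}$$

Step 2: Return $(x,P(x;\bar z))$.

The minimization of $\varphi$ is a block problem, and its exact solution satisfies (3.5). The partially regularized method of multipliers is the following.

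**Algorithm PRMOM**

Step 0: Set $z:=(x^{(0)},c(0))$.

Step 1: Repeat the following $\lceil h^{-1}\ln(H/\nu)\rceil$ times:

$$u_1:=\mathrm{BLOCK}(z),\qquad u_2:=\mathrm{BLOCK}\bigl((1-2h)z+2hu_1\bigr),\qquad z:=(1-h)z+hu_2.$$

Step 2: Write $z=(\bar x,\bar p)$ and $\hat p=P(\bar x;z)$. Round each $\hat p_j$ up to a multiple $\tilde p_j$ of $\alpha$. Choose any $\tilde x$ with $|\tilde x-\bar x|_1\le\zeta$. For each $k$, compute

$$\hat x_k\in\arg\min_\xi\Bigl\{f_k(\xi)+\sum_j\tilde p_j\bigl(\xi_j+6\alpha|\xi_j-\tilde x_{kj}|\bigr)\Bigr\}.\tag{3.6}$$

Step 3: If $|\hat x-\bar x|_1\le\tau$, output $\hat x$ and stop. Otherwise go to Step 1.

The rounding in Step 2 is included only to obtain integer data in Section 6.

## 4. Basic results

Fix $z^0=(x^0,p^0)\in Z$, and choose $\eta\in[0,2]^m$ with $p_j^0=c_j(\eta_j)$. Let $Q_j=\psi_j\circ R_j-p_j^0S_j$, which is convex. Define

$$\Gamma_j(p)=g_j^*(p_j)+g_j(\eta_j)-p_j\eta_j,\qquad E_j(x)=Q_j(x)-Q_j(x^0)-\langle\nabla Q_j(x^0),x-x^0\rangle,$$

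$$\Delta_j(x)=\sum_k|x_{kj}-x^0_{kj}|,\qquad B(z)=\sum_j\{\Gamma_j(p)+\alpha E_j(x)\}.$$

All these quantities are nonnegative. Fenchel's inequality at $\eta_j+s$ gives

$$(p_j-p_j^0)s\le\Gamma_j(p)+\int_0^s\{c_j(\eta_j+t)-c_j(\eta_j)\}\,dt,\qquad s\in R.\tag{4.1}$$

The first proposition bounds the interaction of prices and flows on one arc. It is the source of the square root in our bounds.

**Proposition 1** *For all $(x,p)\in Z$ and all $j$,*

$$|p_j-p_j^0|\,\Delta_j(x)\le\Lambda\{\Gamma_j(p)+\alpha E_j(x)\}.$$

Proof. We omit the index $j$. Let $x^t=x^0+t(x-x^0)$ and $M=\max\{Y(x^0),Y(x)\}$. The function $t\mapsto Q(x^t)$ has a Lipschitz derivative. Since $w$ is nondecreasing, for almost every $t\in[0,1]$ we have

$$\frac{d^2}{dt^2}Q(x^t)\ge\frac\sigma e\{w(R(x^t))+p^0\}\sum_k\frac{(x_k-x_k^0)^2}{x_k^t+\tau}\ge\frac\sigma e\{w(R(x^t))+p^0\}\frac{\Delta^2}{Y(x^t)}.$$

The last step is the Cauchy-Schwarz inequality.

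For $1/4\le t\le3/4$ we have $M/4\le Y(x^t)\le M$. Hence $w(R(x^t))\ge c(M/44)$ by (3.2) and (3.3). Put $N=\max\{\eta,M/44\}$. Integrating against $1-t$ over this interval yields

$$E(x)\ge\frac\sigma{4e}\,\frac{c(M/44)+c(\eta)}M\,\Delta^2\ge\frac\sigma{480}\,\frac{c(N)}N\,\Delta^2.\tag{4.2}$$

Take $s=\pm\Delta/\Lambda$ in (4.1), with the sign of $p-p^0$. Since $\Delta\le2M\le88N$, (3.1) gives $|s|\le N/d$. Also $c(N+N/d)\le ec(N)$, so by (2.1) the function $c$ is Lipschitz on $(-\infty,N+N/d]$ with constant $edc(N)/N$. By (4.2), the integral in (4.1) is at most

$$\frac{ed}2\,\frac{c(N)}N\,\frac{\Delta^2}{\Lambda^2}\le\frac{240ed}{\sigma\Lambda^2}E(x)\le\alpha E(x).$$

This proves the claim. □

By (3.1), (3.2) and Proposition 1,

$$\alpha\sum_j|p_j-p_j^0|\,|S_j(x)-S_j(x^0)|\le\tfrac14B(z).\tag{4.3}$$

**Proposition 2** *(i) The function $r$ is convex on $Z$.*

*(ii) Let $\bar z\in Z$, and let $z^0=(x^0,P(x^0;\bar z))$ minimize $F(\cdot;\bar z)$. With $\eta_j=y_j(\bar x)+\alpha S_j(x^0)$, we have $G(z;\bar z)\ge\frac34B(z)$ on $Z$.*

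*(iii) For all $\bar z,u_1,u_2,u_3\in Z$,*

$$|\omega(u_2-u_1,u_3-u_1)|\le3\Lambda\sum_{i=1}^3G(u_i;\bar z).$$

Proof. For any choice of $z^0$ and $\eta$, direct expansion gives

$$\begin{aligned}r(z)-r(z^0)={}&f(x)-f(x^0)+\sum_j(\eta_j-\alpha S_j(x^0))(p_j-p_j^0)+\alpha\sum_j\langle\nabla Q_j(x^0),x-x^0\rangle\\&+B(z)-\alpha\sum_j(p_j-p_j^0)(S_j(x)-S_j(x^0)).\end{aligned}\tag{4.4}$$

The second line is at least $\frac34B(z)\ge0$ by (4.3). Thus $r-f$ has a supporting affine function at every point of $Z$, which proves (i).

For (ii), note that $x^0$ minimizes

$$f(x)+\langle\bar p,y(x)\rangle+\sum_j\{\alpha\psi_j(R_j(x))-g_j(y_j(\bar x)+\alpha S_j(x))\}$$

over the compact set $X$. The terms other than $f$ are continuously differentiable. Hence

$$f(x)-f(x^0)+\langle\bar p,y(x)-y(x^0)\rangle+\alpha\sum_j\langle\nabla Q_j(x^0),x-x^0\rangle\ge0.$$

Add $\omega(\bar z,z-z^0)$ to (4.4). The terms linear in $p-p^0$ cancel, and (ii) follows.

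For (iii), keep the base point of (ii) and put $a_i=u_i-z^0$. Apply Proposition 1 to the $p$-component of one point and the $x$-component of another. This gives

$$|\omega(a_i,a_{i'})|\le\Lambda\{B(u_i)+B(u_{i'})\}.$$

Now use (ii) and the identity $\omega(a_2-a_1,a_3-a_1)=\omega(a_1,a_2)+\omega(a_2,a_3)+\omega(a_3,a_1)$. □

For fixed $p$, only the terms $\psi_j\circ R_j$ couple the blocks. The next proposition shows that moves of single blocks, taken together, realize the fraction $\theta$ of any joint improvement.

**Proposition 3** *Let $x,x'\in X$, and let $x^{[k]}$ be $x$ with $x_k$ replaced by $x_k+\theta(x_k'-x_k)$. If $(x,p)\in Z$ and $\bar z\in Z$, then*

$$\sum_k\{F(x^{[k]},p;\bar z)-F(x,p;\bar z)\}\le\theta\{F(x',p;\bar z)-F(x,p;\bar z)\}.$$

Proof. For the block-separable terms this is convexity. It remains to treat one term $\psi\circ R$, and we omit the index $j$. Put $R_0=R(x)$, $w_0=w(R_0)$ and

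$$\chi(s)=\psi(R_0+s)-\psi(R_0)-w_0s,\qquad a_k(t)=(v_k+t(x_k'-x_k))^{1+\sigma}-v_k^{1+\sigma}.$$

Let $a=\sum_ka_k(1)$. We must show that

$$w_0\sum_ka_k(\theta)+\sum_k\chi(a_k(\theta))\le\theta w_0a+\theta\chi(a).\tag{4.5}$$

The function $\chi$ is convex and nonnegative, and $\chi(0)=0$. On each side of zero it is therefore superadditive and nondecreasing in $|s|$. For $|s|<R_0/\lambda$, the monotonicity properties of $w$ give $|w(R_0+s)-w_0|\le2\lambda w_0|s|/R_0$. Consequently,

$$\chi(s)\le\lambda w_0s^2/R_0,\qquad|s|<R_0/\lambda.\tag{4.6}$$

Let $I=\{k\mid x_k'<x_k\}$. For $k\in I$, write $x_k-x_k'=\beta_kv_k$ with $0<\beta_k<1$, and put $W=\sum_{k\in I}\beta_kv_k^{1+\sigma}\le R_0$. For these $k$ and $0\le t\le1$,

$$-2t\beta_kv_k^{1+\sigma}\le a_k(t)\le0,\qquad a_k''(t)\ge\sigma\beta_k^2v_k^{1+\sigma}.$$

For $k\notin I$, convexity gives $0\le a_k(\theta)\le\theta a_k(1)$. Therefore

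$$\sum_ka_k(\theta)\le\theta a-\frac{\sigma\theta}4\sum_{k\in I}\beta_k^2v_k^{1+\sigma}\le\theta a-\frac{\sigma\theta}4\,\frac{W^2}{R_0}.\tag{4.7}$$

Since $\sum_{k\notin I}a_k(1)\le a+2W$, superadditivity and convexity give

$$\sum_{k\notin I}\chi(a_k(\theta))\le\chi(\theta a+2\theta W)\le\theta\chi(a)+\chi(4\theta W),$$

$$\sum_{k\in I}\chi(a_k(\theta))\le\chi(-2\theta W).$$

By (4.6), $\chi(4\theta W)+\chi(-2\theta W)\le20\lambda\theta^2w_0W^2/R_0$. Since $20\lambda\theta=\sigma/4$, this is offset by $w_0$ times the last term of (4.7). Hence (4.5) holds. □

## 5. Convergence

### 5.1. Convergence of procedure BLOCK

**Proposition 4** *The point $u$ returned by BLOCK$(\bar z)$ satisfies $\mathbb E\,G(u;\bar z)\le4K\nu/\theta$.*

Proof. Take $z^0$ and $\eta$ as in Proposition 2 (ii). Let $z=(x,p)$ be the current point, so that $p_j=c_j(\eta_j')$ with $\eta_j'=y_j(\bar x)+\alpha S_j(x)$. By convexity of $g_j$,

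$$\Gamma_j(p)=g_j(\eta_j)-g_j(\eta_j')-p_j(\eta_j-\eta_j')\le(p_j-p_j^0)(\eta_j'-\eta_j).$$

Thus (4.3) and Proposition 2 (ii) give

$$F(x^0,p;\bar z)-F(z^0;\bar z)=\sum_j\Gamma_j(p)\le\tfrac14B(z)\le\tfrac13G(z;\bar z).$$

Hence $F(x^0,p;\bar z)-F(z;\bar z)\le-\frac23G(z;\bar z)$.

Apply Proposition 3 with $x'=x^0$, and then (3.5). Updating $p$ by (3.4) does not increase $F$. The next point $z^+$ therefore satisfies, conditionally on $z$,

$$\mathbb E\,G(z^+;\bar z)\le\Bigl(1-\frac\theta{3K}\Bigr)G(z;\bar z)+\nu.$$

Starting from $G\le H$, the prescribed number of repetitions gives the bound $\nu+3K\nu/\theta$. □

### 5.2. Convergence of algorithm PRMOM

**Proposition 5** *Let $z,u_1,u_2\in Z$, $z'=(1-2h)z+2hu_1$ and $z^+=(1-h)z+hu_2$. Then*

$$V(z^+)\le(1-h)V(z)+\tfrac14G(u_1;z)+\tfrac12G(u_2;z').$$

Proof. Write $\Psi(z)=\min_ZF(\cdot;z)$, so that $V=r-\Psi$. For every $u\in Z$, bilinearity and skew-symmetry give the identity

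$$\begin{aligned}F(u;z^+)={}&\tfrac12F(u;z)+(\tfrac12-h)F(u_2;z)+hr(u_2)\\&+\tfrac12\{F(u;z')-F(u_2;z')\}+h\,\omega(u_2-u_1,u-u_1).\end{aligned}$$

The expression in braces is at least $-G(u_2;z')$. By Proposition 2 (iii), the last term is at least $-\frac14\{G(u_1;z)+G(u_2;z)+G(u;z)\}$. Substituting $F(\cdot;z)=\Psi(z)+G(\cdot;z)$ and using $h\le1/4$, we obtain

$$\Psi(z^+)\ge(1-h)\Psi(z)+hr(u_2)-\tfrac14G(u_1;z)-\tfrac12G(u_2;z').$$

Subtract this from $r(z^+)\le(1-h)r(z)+hr(u_2)$, which holds by Proposition 2 (i). □

**Proposition 6** *If the test in Step 3 is passed, then $\hat x$ is an $(\epsilon,\delta)$-equilibrium. The test is passed whenever $V(z)\le\zeta$.*

Proof. Put $\bar y=y(\bar x)$, $\hat y=y(\hat x)$ and $\eta_j=\bar y_j+\alpha S_j(\bar x)\le1$, so that $\hat p_j=c_j(\eta_j)$.

The optimality condition for (3.6) shows that $\hat x_k$ minimizes $f_k+\langle\ell_k,\cdot\rangle$ for some $\ell_k$ with $|\ell_{kj}-\tilde p_j|\le6\alpha\tilde p_j$. Thus $|\ell_{kj}-\hat p_j|\le8\alpha\hat p_j\le\epsilon\hat p_j$. If the test is passed, then

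$$|\eta_j-\hat y_j|\le\tau+3\alpha(\hat y_j+2K\tau)\le\epsilon\hat y_j+\delta.$$

This proves the first assertion.

Suppose that $V(z)\le\zeta$, and use $(\bar x,\hat p)$ and $\eta$ as the base point in Section 4. Then

$$\sum_j\Gamma_j(\bar p)=F(z;z)-F(\bar x,\hat p;z)\le\zeta.$$

Taking $s=(\bar p_j-\hat p_j)/(dU)$ in (4.1) gives $|\bar p_j-\hat p_j|\le\sqrt{2dU\zeta}\le\alpha$.

Let $x'=\bar x+\tau(\hat x-\bar x)$. On the segment from $\bar x$ to $x'$, (3.2) and (3.3) give

$$w_j(R_j)\le c_j(\bar y_j+2K\tau)\le c_j(\bar y_j)+1\le2\hat p_j.$$

On this segment the partial derivative of $F(\cdot,\bar p;z)-f$ with respect to $x_{kj}$ is therefore within $3\alpha\tilde p_j$ of $\bar p_j$. It is thus within $5\alpha\tilde p_j$ of $\tilde p_j$.

Write $\|x\|=\sum_{k,j}\tilde p_j|x_{kj}|$ and $T=f(\hat x)-f(\bar x)+\langle\tilde p,\hat y-\bar y\rangle$. By convexity of $f$,

$$-\zeta\le F(x',\bar p;z)-F(z;z)\le\tau\{T+5\alpha\|\hat x-\bar x\|\}.$$

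Comparing $\hat x$ with $\bar x$ in (3.6) gives

$$T+6\alpha\|\hat x-\bar x\|\le12\alpha\|\tilde x-\bar x\|\le24\alpha U\zeta\le\zeta/\tau.$$

Hence $|\hat x-\bar x|_1\le\|\hat x-\bar x\|\le2\zeta/(\alpha\tau)\le\tau$. □

**Theorem 1** *Suppose that (A1) and (A2) hold, and that every $c_j$ has steepness at most $d$. Let $L=\ln(mKdU/(\epsilon\delta))$. Then algorithm PRMOM stops with probability one, and its output is an $(\epsilon,\delta)$-equilibrium. The expected number of block problems is*

$$O\bigl(K(d+\sqrt{d/\epsilon})L^5\bigr).$$

Proof. By Propositions 4 and 5, each repetition in Step 1 gives $\mathbb EV(z^+)\le(1-h)V(z)+3K\nu/\theta$. From any starting point, Step 1 therefore ends with

$$\mathbb EV(z)\le\nu+\frac{3K\nu}{\theta h}\le\frac\zeta2.$$

By Markov's inequality and Proposition 6, each pass stops the algorithm with conditional probability at least $1/2$.

A pass solves $O(K\theta^{-1}h^{-1}\ln^2(H/\nu))$ block problems. Here $\theta^{-1}=O(L^2)$, $\ln(H/\nu)=O(L)$ and $h^{-1}=O((d+\sqrt{d/\epsilon})L)$. □

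### 5.3. Arbitrary nondecreasing costs

We remove condition (2.1) by splitting each resource into logarithmically many copies.

**Theorem 2** *Suppose only that (A1) and (A2) hold, and let $L=\ln(mKU/(\epsilon\delta))$. An $(\epsilon,\delta)$-equilibrium can be computed with an expected $O(KL^6/\epsilon)$ block problems. The functions $c_j$ are accessed only through their values.*

Proof. We may replace $c_j(t)$ by $c_j(\min\{t,2\})$. Put $\epsilon_1=1/\lceil14/\epsilon\rceil$. For $i=0,\dots,\lceil\log_2(1/\delta)\rceil$, put $u_i=2^i\delta$ and $a_i=u_i-\delta=\sum_{i'<i}u_{i'}$.

Replace each resource by copies indexed by $i$. The new blocks are nonnegative, and $f_k$ is evaluated at the sums over the copies. A new block problem is an original one whose functions $\varphi_j$ are infimal convolutions.

Fix a resource with cost $c$. Copy $i$ will represent the range $[a_i,a_i+u_i]$ of its flow. Define its cost on a grid by

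$$\tilde c_i(l\epsilon_1u_i)=\begin{cases}c(a_i+l\epsilon_1u_i),&l=0,\dots,1/\epsilon_1,\\2U,&l=1/\epsilon_1+1,\dots,2/\epsilon_1.\end{cases}$$

Interpolate $\ln\tilde c_i$ linearly, and put $\tilde c_i(t)=Ut/u_i$ for $t\ge2u_i$. On $[0,2u_i]$ the derivative is at most $\tilde c_i(t)\ln(2U)/(\epsilon_1u_i)$. Checking $N\le2u_i$ and $N>2u_i$ separately shows that (2.1) holds with $d=2\ln(2U)/\epsilon_1$. Also $\tilde c_i(2)\le2U/\delta$.

Theorem 1 thus yields an $(\epsilon_1,\epsilon_1\delta)$-equilibrium of the new problem within the stated bound. We show that summing over the copies gives the required point.

Let $y_i$, $p_i$ and $\ell_{ki}$ be the quantities in Definition 1 for the copies. By continuity, $p_i=\tilde c_i(\eta_i)$ for some $\eta_i\ge0$ with $|\eta_i-y_i|\le\epsilon_1(y_i+\delta)$. Put

$$y=\sum_iy_i,\qquad p=\min_ip_i,\qquad\ell_k=\min_i\ell_{ki},\qquad\kappa=\frac{1+\epsilon_1}{1-\epsilon_1}.$$

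Block $k$ uses only copies that attain $\ell_k$, and its summed vector is optimal for these minimal prices. Moreover $|\ell_k-p|\le\epsilon_1p$, and $y_i>0$ implies $p_i\le\kappa p$.

The last copy has $\eta_i\le1\le u_i$, so $p\le U$. Every used copy therefore has $p_i<2U$, and hence $\eta_i\le(1+\epsilon_1)u_i$. It follows that, for all $i$,

$$y_i\le(1+4\epsilon_1)u_i,\qquad|\eta_i-y_i|\le3\epsilon_1u_i.\tag{5.1}$$

Let $i$ be the first copy with $\eta_i\le u_i$. By (5.1), $y\ge(1-3\epsilon_1)a_i+y_i$, and so $u_i\le2y+\delta$. Therefore

$$p\le c(a_i+\eta_i+\epsilon_1u_i)\le c(y+7\epsilon_1u_i)\le c(y+\epsilon y+\delta).$$

Next we show that $\kappa p\ge c(y-\epsilon y-\delta)$. This is clear if $y=0$. Otherwise let $i$ be the last used copy. If $a_i\ge y$, use $\kappa p\ge p_i\ge c(a_i)$. If $a_i<y$, then $u_i\le y+\delta$ and $y\le(1+4\epsilon_1)a_i+y_i$. By (5.1),

$$\kappa p\ge c(a_i+\min\{\eta_i,u_i\}-\epsilon_1u_i)\ge c(y-9\epsilon_1u_i)\ge c(y-\epsilon y-\delta).$$

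Finally, the price $p'=\max\{p,c(y-\epsilon y-\delta)\}$ lies in $[p,\kappa p]$ and in the interval required by Definition 1. It satisfies $|\ell_k-p'|\le3\epsilon_1p'\le\epsilon p'$. □

## 6. Application to traffic assignment problems

Consider a directed network with $m$ arcs, no isolated nodes and incidence matrix $J$. Commodity $k$ has an integer supply vector $s_k$, and $f_k$ is the indicator of the nonempty set $\{\xi\ge0\mid J\xi=s_k\}$. Let $D_k$ be the sum of the positive entries of $s_k$, and let $D=\sum_kD_k\ge1$. Suppose that the travel times are nondecreasing and that, for some $U\ge2$,

$$D\le U,\qquad c_j(0)\ge1,\qquad c_j(4D)\le U.\tag{6.1}$$

Running times count arithmetic operations, roundings, exponentials, logarithms and evaluations of $c_j$ at unit cost. We use one external result [2]: a linear minimum cost flow problem with $m$ arcs and polynomially bounded integer supplies, capacities and costs can be solved exactly in time $m^{1+o(1)}$.

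**Theorem 3** *Suppose that (6.1) holds and $0<\epsilon,\delta\le1$.*

*(i) Let every $c_j$ have steepness at most $d$, and put $L=\ln(mKdU/\epsilon)$. An $\epsilon$-Wardrop equilibrium can be computed with an expected $O(KdL^5/\sqrt\epsilon)$ linear single-commodity minimum cost flow problems.*

*(ii) Let the $c_j$ be arbitrary nondecreasing functions, and put $L=\ln(mKU/(\epsilon\delta))$. An $(\epsilon,\delta)$-equilibrium can be computed with an expected $O(KL^6/\epsilon)$ such problems.*

*Each problem has $O(mL^2)$ arcs and integer data of $O(L)$ bits. If $L=O(\ln m)$, the expected running times are $Kd\,m^{1+o(1)}/\sqrt\epsilon$ and $Km^{1+o(1)}/\epsilon$, respectively.*

Proof. Add the bounds $x_{kj}\le D_k$ and divide all flows by $2D$. Then (A1) and (A2) hold.

For positive arc lengths, an optimal uncapacitated flow is acyclic and so satisfies these bounds. Hence an approximate equilibrium of the bounded problem is also one of the original problem. In case (ii), the copies of Theorem 2 are parallel arcs, and we apply this observation to the enlarged network with $\delta/(2D)$ in place of $\delta$.

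For (i), use Theorem 1 with tolerances $\epsilon/(20d)$ and $\epsilon/(20dU)$. The two consequences of (2.1) noted in Section 2 give

$$1-\frac\epsilon{10}\le\frac{p_j}{c_j(y_j)}\le1+\frac{3\epsilon}{20},\qquad\text{and hence}\qquad|\ell_{kj}-c_j(y_j)|\le\frac\epsilon4c_j(y_j).$$

By complementary slackness, every path in the support of $x_k$ is shortest for the lengths $\ell_k$. Since $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$, the flow is an $\epsilon$-Wardrop equilibrium.

It remains to implement each block problem by one linear flow problem. Choose a grid width $\gamma$ that divides $1/(2D)$, with $3mU\gamma\le\nu$ and $\ln(1/\gamma)=O(L)$. Here $m$ and $U$ refer to the problem given to PRMOM. Take $x^{(0)}$ on this grid.

In (3.5) we have $\varphi(\xi)=\sum_j\varphi_j(\xi_j)$ up to a constant, where each $\varphi_j$ is convex and $2U$-Lipschitz on the allowed interval. Let $\bar\varphi_j\ge\varphi_j$ be its piecewise linear interpolant. The nodes are the endpoints, the point $x_{kj}$, and those points $x_{kj}\pm2^i\gamma$, $i\ge0$, that lie in the interval.

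Suppose that $x_{kj}+s$ is in the interval and $|s|\ge\gamma$. There is a node between $x_{kj}+s/2$ and $x_{kj}+s$. Convexity of $\bar\varphi_j$ and of $\varphi_j$ then gives

$$\bar\varphi_j(x_{kj}+s/2)-\varphi_j(x_{kj})\le\tfrac12\{\varphi_j(x_{kj}+s)-\varphi_j(x_{kj})\}.$$

For $|s|<\gamma$, this holds with error at most $2U\gamma$. Thus a minimizer of $\sum_j\bar\varphi_j$ over $X_k$ satisfies (3.5) with error $2mU\gamma$.

Rounding the slopes down to multiples of $\gamma$ preserves convexity and adds at most $m\gamma$ to the error. Representing the $O(L)$ pieces by parallel arcs gives a linear flow problem with integer data after scaling. Its integral optimal solution keeps $x$ on the grid.

In (3.6), let $\tilde x$ be $\bar x$ rounded to the grid, which is allowed because $mK\gamma\le\zeta$. The slopes in (3.6) are multiples of $\alpha^2$, so it is a problem of the same kind.

Finally, maintain the sums $S_j$ and $R_j$, and tabulate $\psi_j$, up to an additive constant, at the $O(L)$ relevant dyadic points. All other work is then $mL^{O(1)}$ per flow problem on average. The running times follow from [2]. □

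## 7. Application to sparse linear equations

Let $A$ be an $n\times n$ matrix with entries in $[-1,1]$ and at most $s$ nonzeros in each row and column. Suppose that the entries of $A$ and $b$ are multiples of $2^{-q}$, where $s,q\ge2$, and that $Ax=b$ has a solution in $[-1,1]^n$. We encode this system as a traffic problem with little loss of accuracy.

**Theorem 4** *There is a number $C=(sq)^{O(1)}$ with the following property. In time $Cn$ one can construct an acyclic network with at most $Cn$ arcs and two origin-destination pairs. It comes with affine travel times, nondecreasing travel times with values in $\{1,2\}$, and feasible capacities. Every flow meeting the demands determines a vector $x\in[-1,1]^n$, computable in time $Cn$, such that the following hold.*

*(i) Suppose that, for the affine travel times, the flow is an $\epsilon$-Wardrop equilibrium or is within a factor $1+\epsilon$ of optimal in (1.1). Then $|Ax-b|_2\le C\sqrt{\epsilon n}$.*

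*(ii) Suppose that the flow is an $(\epsilon,\epsilon)$-equilibrium for the two-valued travel times, or exceeds no capacity by more than a factor $1+\epsilon$. Then $|Ax-b|_1\le C\epsilon n$.*

Proof. Write $A_{ij}=\sum_{l=0}^q\beta_{ijl}2^{-l}$ with $\beta_{ijl}\in\{0,\pm1\}$. Replace the system by

$$\sum_{j,l}\beta_{ijl}x_{jl}=b_i,\qquad x_{j,l-1}-2x_{jl}=0\quad(1\le l\le q),$$

and drop zero rows. Call this $A'x'=b'$. It has a solution in the unit cube. Its coefficients are integers, with absolute row and column sums $O(sq)$.

For each entry $A'_{ij}$, create $|A'_{ij}|$ pairs of elements. Each pair has a positive element, standing for $x_j'$, and a negative element, standing for $-x'_j$. Let $N$ be the number of elements. Form three partitions of them:

- $\mathcal P_1$ consists of the pairs.
- For $\mathcal P_2$, order the pairs of each variable cyclically. Join the negative element of each pair to the positive element of the next.
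- $\mathcal P_3$ has two groups for each row $i$. The group $G_i^+$ contains, from each pair created by $A'_{ij}$, the element with the sign of $A'_{ij}$. The group $G_i^-$ contains their partners.

The network has origins $o_1,o_2$, destinations $t_1,t_2$, a node for each group, and a separate arc for each element. The *main arcs* are the element arcs, together with

$$(o_1,G)\ \ (G\in\mathcal P_1),\qquad(G,t_1)\ \ (G\in\mathcal P_2),\qquad(o_2,G)\ \ (G\in\mathcal P_3).$$

Connecting arcs enter the tail of each element arc from its groups in $\mathcal P_1$ and $\mathcal P_3$. Further connecting arcs lead from its head to its group in $\mathcal P_2$ and to $t_2$. Connecting arcs have travel time $1$ and capacity $N$. Both demands equal $N$.

Each commodity has exactly one route through each element, and no other route. The flows on the main arcs always sum to $5N$, and those on the connecting arcs sum to $4N$.

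Give the arc of $G_i^\pm$ the nominal load $u_a=|G_i^\pm|\mp b_i'$, and give every other main arc $u_a=2$. A solution of $A'x'=b'$ in the unit cube assigns a value $z_e\in[-1,1]$ to each element. Routing $1+z_e$ of the first commodity and $1-z_e$ of the second through $e$ meets every nominal load. Let $y^*$ be the total flow so obtained.

For an arbitrary flow, put $\rho_a=y_a-u_a$ on the main arcs, so that $\sum_a\rho_a=0$. Let $1+z_e$ be the flow of the first commodity through $e$. Then

$$-1\le z_e\le1+|\rho_e|,\qquad\sum_{e\in G}z_e=\rho_G\quad(G\in\mathcal P_1\cup\mathcal P_2),$$

$$\sum_{e\in G_i^+}z_e-b_i'=\sum_{e\in G_i^+}\rho_e-\rho_{G_i^+}.$$

Define $x_j'$ by projecting $z_e$ onto $[-1,1]$, for one positive element $e$ of that variable. Following its cycle shows that every element of the variable differs from $\pm x_j'$ by at most a sum of $O(sq)$ numbers $|\rho_a|$.

Put $x_j=x'_{j0}$. The difference $|x'_{jl}-2^{-l}x_j|$ is at most the sum of the absolute residuals of the halving equations of $j$. Thus each $|(Ax-b)_i|$ is bounded by a sum of $(sq)^{O(1)}$ terms $|\rho_a|$, and each $\rho_a$ occurs $(sq)^{O(1)}$ times in all. Consequently $|Ax-b|\le(sq)^{O(1)}|\rho|$ in both the 1-norm and the 2-norm. It remains to bound $\rho$.

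For (i), put $M=1+\max_au_a$ and $c_a(t)=M+t-u_a$ on the main arcs. The objective of (1.1) equals its optimal value plus $\frac12|\rho|_2^2$, and the optimal value is at most $9MN$. Relative error $\epsilon$ therefore gives $|\rho|_2^2\le18\epsilon MN$. An $\epsilon$-Wardrop equilibrium satisfies

$$|\rho|_2^2=\langle c(y),y-y^*\rangle\le\epsilon\langle c(y),y^*\rangle\le14\epsilon MN.$$

For (ii), let $c_a(t)=1$ for $t\le u_a$ and $c_a(t)=2$ otherwise. Definition 1 gives

$$\sum_a(p_a-\tfrac32)\rho_a=\langle p,y-y^*\rangle\le\epsilon\langle p,y+y^*\rangle\le36\epsilon N.$$

If $|\rho_a|>\epsilon(y_a+1)$, the corresponding term on the left equals $|\rho_a|/2$. In every case it is at least $|\rho_a|/2-\epsilon(y_a+1)$. There are at most $3N$ main arcs, so $|\rho|_1\le88\epsilon N$.

Finally, take the capacities of the main arcs to be $u_a$. If $y_a\le(1+\epsilon)u_a$ for all $a$, then $|\rho|_1=2\sum_a\max\{\rho_a,0\}\le10\epsilon N$. □

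Let $s=O(1)$ and $q=O(\ln n)$. The conjugate gradient method on the normal equations reaches root-mean-square residual $t$ in $O(1/t)$ iterations (see [17]), and thus in time $O(n/t)$.

By Theorem 4, time $m^{1+o(1)}\epsilon^{-a}$ for two commodities in Theorem 3 (i) would give this residual in time $n^{1+o(1)}t^{-2a}$. The same time in Theorem 3 (ii), or for two-commodity concurrent flow, would give mean absolute residual $t$ in time $n^{1+o(1)}t^{-a}$. We know of no almost linear time algorithm for either task with an exponent of $1/t$ below one. This is a conditional barrier, not an unconditional lower bound.

## 8. Concluding remarks

Regularizing the blocks while eliminating their sum, as proposed in [13], leads to subproblem counts that depend only logarithmically on the scales of the data. Algorithm PRMOM gives up one feature of PPMOM$_2$: it solves the block problems in sequence, not in parallel. Its constants and logarithmic factors have not been optimized, and we make no claim about practical speed.

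The closest earlier algorithm is that of Chen, Graur and Sidford [3]. It approximates concurrent and maximum multicommodity flows with $Km^{o(1)}/\epsilon$ convex single-commodity problems. It combines the price-weighted regularization of Sherman [19], a mixed-norm penalty studied by Chen and Ye [4], and sequential block minimization. We have adopted this plan. Diakonikolas and Kornowski [5] obtain $\tilde O(1/\epsilon)$ parallel iterations for explicit packing and covering programs. These works do not treat general flow-dependent travel times or give accuracy on each route. Route-wise approximations were computed in [8] by reduction to a full multicommodity flow problem.

Several other ingredients are known. Step 1 of PRMOM is a discounted form of dual extrapolation [18, 19], and Proposition 2 (iii) is an area-convexity inequality in the sense of [19]. The function $V$ is a gap function of the kind used for variational inequalities [10]. Step 2 follows the idea of Ekeland's principle [7]. Piecewise linear approximation of convex flow costs is classical [12]. What we add is a regularizer built from the travel times themselves, the inequalities of Propositions 1 and 3, and the splitting of Theorem 2.

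Itai [14] reduced linear programming to two-commodity flow. Ding, Kyng and Zhang [6] made the reduction nearly linear in size, with a polynomial loss of accuracy. For the systems considered after Theorem 4, our loss in average residual is polylogarithmic, which allows exponents of $1/\epsilon$ to be compared. This gives a conditional answer to the question in [3] about the best dependence on $\epsilon$ for a fixed number of commodities.
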